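# Aggregating over Families of Sets – Subset Lifts Are Optimal among Low-Gain Networks on Random Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing along the incidences of a hypergraph is cheap, but it counts a neighboring hyperedge once for every shared vertex. We ask what it costs to weight neighbors by another function $\varphi$ of the overlap, such as the indicator that defines the line graph. We study $m$ random hyperedges of mean size $r$ on $\Theta(r^2)$ vertices, where $\log^2m\le r\le m$, with Gaussian features and $\varphi$ of at most exponential growth. Networks may have any depth, signed weights and arbitrary Lipschitz gates, and may be tailored to the hypergraph. We restrict only their *gain*, a root-mean-square path norm.

Passing messages through vertex subsets of size at most $D$ takes $O(mr^D)$ wires, has constant gain, and attains the error of the best degree-$D$ polynomial approximation of $\varphi$. We prove that a network of gain at most $B\in[1,m^{1/8}]$ which improves on this error by a constant needs $m\min\{r^{D+1},m\}/(B^8\operatorname{polylog}m)$ wires. For $r=m^\delta$ and gain $m^{o(1)}$, the optimal error is therefore an explicit staircase function of the size, and aggregation over the line graph needs $m^{2-o(1)}$ wires. Matching bounds hold per query for readouts of unobserved hyperedges. No complexity assumption is used, and some restriction on the gain is necessary.

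## 1 Introduction

Many data sets are families of sets, and learning from them requires comparing each set with the others that it meets. A family of $m$ sets of size $r$ has only $mr$ incidences but can have order $m^2$ intersecting pairs. Hypergraph neural networks therefore send messages from hyperedges to vertices and back.

Srinivasan, Zheng and Karypis [14] proposed such a network for classifying and expanding hyperedges. They wanted it to combine the low cost of the incidence structure with the expressive power of the line graph. However, a message routed through vertices travels from $f$ to $e$ exactly $|e\cap f|$ times, whereas the line graph delivers it once. With constant input features, this discrepancy already gives a counterexample to the line graph clause of their expressivity theorem (Section 7.1).

One repair is to add nodes for pairs of vertices, then triples, and to apply inclusion–exclusion. Each further order multiplies the cost by about $r$. A deeper or better wired network might conceivably avoid this price. Weisfeiler–Leman arguments [15] cannot decide the matter, because they say nothing against a network that gives every hyperedge its own identifier. What is needed is a lower bound on size.

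The closest lower bounds we know are of three kinds.

- **Circuits without subtraction.** The argument of Mehlhorn [7] and Pippenger [12] gives nearly quadratic bounds for computing certain matrices exactly. Find et al. [3] used it to show that avoiding double counting can be expensive. Inclusion–exclusion lies outside this model.
- **Signed linear circuits.** With bounded coefficients and unrestricted depth, Morgenstern's method [9] gives bounds of order $m\log m$.
- **Conditional hardness.** Alman, Chu, Schild and Song [1] showed, assuming the Strong Exponential Time Hypothesis, that multiplying by a kernel matrix is either almost linear or almost quadratic, according to how well low-degree polynomials approximate the kernel. Their result covers all algorithms, and concerns worst-case inputs in logarithmic dimension at very high precision.

Our bounds allow subtraction and nonlinear gates, and hold unconditionally at constant error. In exchange, we restrict a path norm of the network. Path norms are a standard measure of capacity [10], and the use of numerical stability to obtain circuit lower bounds goes back to Miller [8]. The staircase we obtain resembles the one that Ghorbani et al. [4] found for random feature and kernel regression. Ours applies to networks of arbitrary wiring and depth, with no restriction on rank.

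*This paper makes three contributions*, all for the random model of Section 2. (1) For networks of polylogarithmic gain, it determines up to polylogarithmic factors the size needed to capture interactions of each order. (2) For $r=m^\delta$ and small gain, it determines the limiting optimal error at every polynomial budget away from the transition points. (3) In that regime, it shows that vanishing error at polynomially subquadratic size is possible only for polynomial kernels. The results apply both to layers over observed hyperedges and to readouts of unobserved ones.

## 2 Preliminaries

Logarithms are natural and $L=\log m$. For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$ is the sum of the absolute values of the entries.

**(Random Hypergraph)** A *random set* contains each of $n$ vertices independently with probability $p=r/n$. The hyperedge family $E$ consists of $m$ independent random sets. Throughout, $m\to\infty$ and
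$$\log^2m\le r\le m,\qquad r^2/n\to\lambda\in(0,\infty).$$
Thus $p=\Theta(1/r)$, and the overlap of two hyperedges converges in law to $Z\sim\mathrm{Poisson}(\lambda)$. Families are indexed, and "distinct" refers to indices. An event holds *with high probability* (w.h.p.) if its probability over the random sets tends to 1.

**(Kernel)** A kernel is a fixed function $\varphi:\{0,1,2,\dots\}\to\mathbb R$ with $|\varphi(t)|\le a^{t+1}$ for some constant $a$. The line graph has kernel $\mathbf 1[t\ge1]$. Incidence message passing has kernel $t$.

**(Polynomial Error)** For $D\ge0$, let
$$\mathcal E_D(\varphi)=\min_{\deg g\le D}\ \mathbb E\,(\varphi(Z)-g(Z))^2 .$$
This is zero exactly when $\varphi$ is a polynomial of degree at most $D$.

**(Network)** A network is a finite directed acyclic graph with designated input sources and distinct designated output sinks. Every node carries one real number, so a vector-valued state uses several nodes. Each non-input node $v$ applies a function $g_v$ to the values of its in-neighbors, and each wire $uv$ has a constant $c_{uv}\ge0$ such that
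$$|g_v(z)-g_v(z')|\le\sum_u c_{uv}\,|z_u-z'_u|\qquad\text{for all }z,z'.$$
Affine maps, ReLU, maximum and minimum are all allowed. The *size* is the number of wires. The graph and the gates may depend on all the sets in any way. In particular, identifiers, positional encodings and preprocessing of the hypergraph are free.

### 2.1 Problem Setup

Each *sender* $f\in E$ holds a feature $x_f$, and the features are independent standard Gaussians. Each of $q$ *receivers* $e\in Q$ should output
$$(Ax)_e=\sum_{f\in E,\ f\ne e}\varphi(|e\cap f|)\,x_f .$$
We treat two tasks together.

**Aggregation over observed hyperedges.** Here $Q=E$ and $q=m$. For the line graph kernel, $Ax$ is the sum aggregation step of a graph neural network on the line graph.

**Readout of unobserved hyperedges.** Here $Q$ consists of $q$ further independent random sets, with $m\le q\le m^c$ for a fixed $c$. This models scoring candidate sets by pooling the observed hyperedges that they meet, as is done in [14].

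Let $\mathcal P=\{(e,f)\in Q\times E:e\ne f\}$. The *error* of a network computing $F:\mathbb R^E\to\mathbb R^Q$ is
$$\operatorname{err}(F)=\frac1{mq}\,\mathbb E_x\|F(x)-Ax\|_2^2 .$$
Let $G(e,f)$ be the sum, over all paths from input $f$ to output $e$, of the product of the constants $c_{uv}$ along the path. The *gain* of the network is
$$\Big(\frac1{mq}\sum_{(e,f)\in\mathcal P}G(e,f)^2\Big)^{1/2}.$$
For a linear network, $G$ is the matrix obtained by replacing all weights by their absolute values. The gain thus limits how much cancellation the network can use. An incidence layer with bounded width and bounded Lipschitz constants has $G(e,f)=O(|e\cap f|)$, and hence constant gain w.h.p.

## 3 Aggregation Framework and Theory

Write a polynomial of degree at most $D$ as $g(t)=\sum_{i=0}^D a_i\binom ti$. The *subset lift of order $D$* has one hidden node for each vertex set $T$ of size at most $D$ that lies in some sender. It computes
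$$z_T=\sum_{f\supseteq T}x_f,\qquad F_e=\sum_{T\subseteq e,\ |T|\le D}a_{|T|}\,z_T. \tag{3.1}$$
When $Q=E$, one more wire per receiver subtracts the self term $g(|e|)x_e$. The coefficient of $x_f$ in $F_e$ is then $g(|e\cap f|)$ for every $(e,f)\in\mathcal P$.

Order 1 is incidence message passing together with one global node. The *direct network* instead wires every sender to every receiver.

### 3.1 Theory

All statements hold for both tasks under the assumptions of Section 2. Proofs are in the Appendix.

**Property 3.1 (Subset Lifts).** *Fix $D$ and let $g$ attain $\mathcal E_D(\varphi)$. W.h.p. the lift (3.1) has size $O(qr^D)$, gain $O(1)$ and error $\mathcal E_D(\varphi)+o(1)$. The direct network has size at most $mq$, error $0$ and, w.h.p., gain $O(1)$.*

Our main theorem says that no network of small gain does better until it can nearly afford the next lift or the direct network.

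**Theorem 3.2 (Optimality of Subset Lifts).** *Fix $D\ge0$ and $\gamma>0$. There is a constant $C=C(\varphi,\lambda,D,\gamma)$ with the following property. For any sequence $B=B(m)\in[1,m^{1/8}]$, w.h.p. every network of gain at most $B$ and size at most*
$$\frac{q\,\min\{r^{D+1},\,m\}}{B^8\,(\log m)^{C}}$$
*has error at least $\mathcal E_D(\varphi)-\gamma$.*

When the hyperedge size is a power of $m$, the two bounds determine the trade-off between size and error.

**Corollary 3.3 (Staircase).** *Let $r=m^\delta$ with $0<\delta<1$. Let $\alpha\in(0,1)$ not be a multiple of $\delta$, put $D=\lfloor\alpha/\delta\rfloor$, and fix*
$$0<\beta<\tfrac18\big(\min\{(D+1)\delta,1\}-\alpha\big).$$
*The infimum of the error over networks of size at most $qm^\alpha$ and gain at most $m^\beta$ converges in probability to $\mathcal E_D(\varphi)$.*

**Corollary 3.4 (Classification of Kernels).** *Let $r=m^\delta$ with $0<\delta<1$, and let $\varphi$ be nonconstant. Put $\kappa=\min\{d\delta,1\}$ if $\varphi$ is a polynomial of degree $d$, and $\kappa=1$ otherwise. W.h.p., error $0$ is attained with size $O(qm^\kappa)$ and gain $O(1)$.*

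*Conversely, there are constants $\varepsilon,C>0$ such that, for any sequence $B\in[1,m^{1/8}]$, w.h.p. every network with gain at most $B$ and error at most $\varepsilon$ has size at least $qm^\kappa/(B^8\log^Cm)$.*

**Remark 3.5 (Necessity of a Gain Bound).** *If the gain is unrestricted, then for every matrix $A$ and every $\gamma>0$ there is a network of size $m+q$ and error at most $\gamma$.*

### 3.2 Outline of the Lower Bound

We test the Jacobian of the network against a matrix $w$ built from the orthogonal components of $\varphi$ of degree greater than $D$. Using a dual polynomial in this way follows the generalized discrepancy method of communication complexity [13].

Two facts then drive the proof. First, consider a node whose influence is spread over many receivers. Whatever its weights, it correlates with $w$ for only about $mr^{-(D+1)}+1$ senders, up to powers of $B$ and $L$. Second, the signal of a sender can be followed forward through the nodes that correlate for that sender. It ends either at an uncorrelated node or at a node that concentrates on few receivers, and endings of the second kind can be charged to wires.

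The second step extends the counting of Mehlhorn and Pippenger from all-ones submatrices to signed, approximate computation.

## 4 Results

We evaluate the staircase for two kernels. The values are exact limits, and no experiments are involved.

Define the Poisson–Charlier polynomials $P_j$ by
$$\sum_{j\ge0}P_j(t)z^j=(1+z)^t\exp(-\lambda z).$$
The expectation at $t=Z$ of the product of two such series, in variables $z$ and $z'$, is $\exp(\lambda zz')$. Hence the $P_j$ are orthogonal, and $\mathbb EP_j(Z)^2=\lambda^j/j!$. They form a basis of $L^2(Z)$, since $Z$ has exponential moments. Therefore
$$\mathcal E_D(\varphi)=\sum_{j>D}\frac{j!}{\lambda^j}\big(\mathbb E\,\varphi(Z)P_j(Z)\big)^2. \tag{4.1}$$

**Attention weights.** The kernel $\theta^t$ with $\theta>1$ is unnormalized softmax attention between incidence vectors. The generating function gives
$$\mathcal E_D=\exp\big(2\lambda(\theta-1)\big)\sum_{j>D}\frac{(\lambda(\theta-1)^2)^j}{j!}.$$

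**Line graph.** The same calculation at $\theta=0$ applies to $\mathbf 1[t=0]$, and so to $\mathbf 1[t\ge1]$. It gives
$$\mathcal E_D=\exp(-2\lambda)\sum_{j>D}\frac{\lambda^j}{j!}.$$

*Table 1: Optimal error for the line graph at $\lambda=1$, in the setting of Corollary 3.3. Each row requires $\alpha<1$.*

| Wires per receiver, $m^\alpha$ | An optimal network | Error | Share of $\mathcal E_0$ |
|---|---|---|---|
| between $1$ and $r$ | global sum | 0.2325 | 100% |
| between $r$ and $r^2$ | incidence layer and global sum | 0.0972 | 41.8% |
| between $r^2$ and $r^3$ | lift to pairs | 0.0295 | 12.7% |
| between $r^3$ and $r^4$ | lift to triples | 0.0070 | 3.0% |

Neither kernel is a polynomial. By Corollary 3.4, for $r=m^\delta$ and gain $m^{o(1)}$, vanishing error requires $m^{1-o(1)}$ wires per receiver, however small the constant $\delta>0$ is.

## 5 Discussion

The results support the use of incidence message passing and also mark its limit. For $r\le\sqrt m$ and polylogarithmic gain, a single linear incidence layer with a global sum is asymptotically optimal. It remains so against networks that are larger by a factor of $r/\operatorname{polylog}m$. Depth, rewiring and identifiers do not help within this budget. Yet at $\lambda=1$ this layer misses about 42% of the variance of the line graph kernel.

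For readouts, the lower bound grows linearly with the number of candidates. Sharing computation among polynomially many random candidates therefore does not lower the exponent of the cost per candidate. Exchanging vertices and hyperedges gives the corresponding statements for the unweighted clique expansion, when the dual hypergraph follows our model.

The theorem has limits. Its proof differentiates with respect to Gaussian features, so it does not cover purely discrete features. It concerns overlaps of constant mean, and it measures the accuracy of aggregation rather than that of a downstream classifier. We do not claim that the exponent 8 is optimal. The range of gains between $m^{1/8}$ and the very large values used in Remark 3.5 remains open.

## 6 Conclusions

On random hypergraphs with constant mean overlap and Gaussian features, subset lifts achieve the optimal trade-off between size and error among networks of small gain. Each additional order of interaction costs a factor of about $r$, until the cost of comparing all pairs is reached. In this model, with $r=m^\delta$, accurate aggregation over the line graph costs essentially as much as building the line graph.

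## 7 Appendix

### 7.1 Example

Consider the following hypergraphs on six vertices:
$$H_1=\{123,\,145,\,246,\,356\},\qquad H_2=\{123,\,124,\,356,\,456\}.$$
In both, every hyperedge has size 3 and every vertex has degree 2. Start the network of [14] from constant features. By induction on the layers, all vertices of both hypergraphs receive one common representation, and all hyperedges receive another. The two hypergraphs therefore receive the same representation.

Their line graphs are $K_4$ and $C_4$, which one round of the Weisfeiler–Leman test distinguishes. In each hypergraph, a hyperedge receives three messages from other hyperedges. In $H_2$, two of the three come from the same neighbor.

### 7.2 Proofs of the Property, Theorem, Corollaries and Remark

Implied constants may depend on $\varphi$, $\lambda$, $c$ and the fixed degrees involved. They never depend on $m$, $B$ or the network.

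Call a family *typical* if its sets have at most $2r$ vertices and any two distinct sets share at most $L$ vertices. We have
$$\Pr(|e|>2r)\le\exp(-r/3),\qquad \Pr(|e\cap f|>L)\le\frac{(np^2)^{\lceil L\rceil}}{\lceil L\rceil!}.$$
Both bounds are $m^{-\omega(1)}$, so $E\cup Q$ is typical w.h.p.

For vertex sets $e$ and $f$, define
$$K_j(e,f)=\sum_{T\subseteq e,\ |T|=j}\ \prod_{v\in T}\big(\mathbf 1[v\in f]-p\big).$$
With $t=|e\cap f|$, we have
$$K_j(e,f)=\sum_{i=0}^j\binom ti(1-p)^i\binom{|e|-t}{j-i}(-p)^{j-i},\qquad |K_j(e,f)|\le(t+p|e|)^j. \tag{7.1}$$

**Lemma 7.1 (Averages).** *Let $\psi(e,f)$ be a fixed polynomial in finitely many kernels evaluated at $|e\cap f|$ and finitely many of the $K_j(e,f)$. Obtain $\psi^*(t)$ by evaluating the kernels at $t$ and replacing each $K_j$ by $P_j(t)$. Then, in probability,*
$$\frac1{mq}\sum_{(e,f)\in\mathcal P}\psi(e,f)\ \to\ \mathbb E\,\psi^*(Z).$$

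*Proof.* For independent random sets, $(|e\cap f|,\,p|e|)$ converges in law to $(Z,\lambda)$, and $p\to0$. By (7.1), $\psi(e,f)$ converges in law to $\psi^*(Z)$.

The binomial variable $|e\cap f|$ has bounded exponential moments of every fixed order, and $p|e|$ has bounded moments. Hence $\mathbb E\psi^2=O(1)$, and the means converge. Terms with no index in common are independent, so the average has variance $O(1/m)$. ∎

**Proof of Property 3.1.** A typical set has at most $(2r+1)^D$ subsets of size at most $D$. Since $m\le q$, the lift has size $O(qr^D)$.

For $(e,f)\in\mathcal P$ with overlap $t$, we have $G(e,f)=\sum_i|a_i|\binom ti$. The error equals $(mq)^{-1}\sum_{\mathcal P}(g-\varphi)(|e\cap f|)^2$. Lemma 7.1 gives the claims about gain and error. The direct network has $G(e,f)=|\varphi(t)|$, and the same lemma applies. ∎

The next lemma is deterministic. Let $E'\subseteq E$ and $Q'\subseteq Q$. Call a matrix $w\in\mathbb R^{Q'\times E'}$ *$(k,h,\eta)$-diffuse* if, for every $b\in\mathbb R^{Q'}$ with $\|b\|_1\le1$ and $\|b\|_\infty\le1/k$, at most $h$ senders $f\in E'$ satisfy
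$$|\langle b,w(\cdot,f)\rangle|>\eta .$$

**Lemma 7.2 (Charging Correlation to Wires).** *Let $k\ge2$, and let $w$ be $(k,h,\eta)$-diffuse with entries at most $W$ in absolute value. Give the wires of a network of size $s$ real weights $\theta_{uv}$ with $|\theta_{uv}|\le c_{uv}$. Let $M(e,f)$ be the sum, over paths from $f$ to $e$, of the products of these weights. With $M$ and $G$ restricted to $Q'\times E'$,*
$$|\langle w,M\rangle|\le\eta\|G\|_1+Wk\sqrt{|E'|+hs}\;\|G\|_F .$$

*Proof.* For a node $v$ and $e\in Q'$, let $b_v(e)$ be the sum of the $\theta$-products over paths from $v$ to output $e$. Let $\bar b_v(e)$ be the corresponding sum of $c$-products. Then $|b_v|\le\bar b_v$ entrywise.

Call $v$ *spread* if $\bar b_v\ne0$ and $\|\bar b_v\|_\infty\le\|\bar b_v\|_1/k$. Since outputs are sinks and $k\ge2$, no output is spread. For $f\in E'$, let $X_f$ be the set of spread nodes $v$ with
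$$|\langle b_v,w(\cdot,f)\rangle|>\eta\|\bar b_v\|_1 .$$
Applying diffuseness to $b_v/\|\bar b_v\|_1$ shows that each node lies in at most $h$ of the sets $X_f$.

Fix $f$. Every path from $f$ to an output has a first node outside $X_f$, possibly $f$ itself. Let $U_f$ be the set of such first nodes. For $u\in U_f$, consider the paths from $f$ to $u$ whose nodes before $u$ all lie in $X_f$. Let $a(u)$ and $\bar a(u)$ be the sums of their $\theta$-products and $c$-products. Splitting each path at its first node outside $X_f$ gives
$$M(\cdot,f)=\sum_{u\in U_f}a(u)\,b_u,\qquad G(\cdot,f)=\sum_{u\in U_f}\bar a(u)\,\bar b_u,\qquad |a(u)|\le\bar a(u). \tag{7.2}$$
Every $u\in U_f$ is either $f$ or the head of a wire leaving $X_f$. Each wire arises in this way for at most $h$ senders, so
$$\sum_f|U_f|\le|E'|+hs. \tag{7.3}$$

We now bound $\langle M(\cdot,f),w(\cdot,f)\rangle$ using (7.2). A spread node $u\in U_f$ lies outside $X_f$, so it contributes at most $\eta\,\bar a(u)\|\bar b_u\|_1$ in absolute value. Together these nodes contribute at most $\eta\|G(\cdot,f)\|_1$.

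If $u\in U_f$ is not spread, there is a receiver $e_u$ with $\|\bar b_u\|_1\le k\,\bar b_u(e_u)$. Then $u$ contributes at most $Wk\,\bar a(u)\bar b_u(e_u)$. Let $Y_f$ be the set of these receivers $e_u$. By the second identity in (7.2), these nodes together contribute at most $Wk\sum_{e\in Y_f}G(e,f)$.

Finally, sum over $f$. Since $|Y_f|\le|U_f|$, the Cauchy–Schwarz inequality and (7.3) give the result. ∎

We next construct a diffuse matrix. Fix $J>D$ and real numbers $d_{D+1},\dots,d_J$, not all zero. Put
$$w(e,f)=\sum_{j=D+1}^Jd_jK_j(e,f),\qquad \eta=\frac1{BL},\qquad k=\big\lceil \eta^{-2}L^{2J+2}\big\rceil,\qquad R=\min\{r^{D+1},m\}. \tag{7.4}$$
If $E\cup Q$ is typical, (7.1) gives $|w|\le W$ on $\mathcal P$, where $1\le W=O(L^J)$.

The second half of the following proof is a simple case of global hypercontractivity [5], with a moment count in the style of [6]. We use only Bonami's inequality [2], [11, Theorem 9.21]. It states that a polynomial $H$ of degree at most $j$ in independent uniform signs satisfies
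$$\mathbb EH^{2\ell}\le(2\ell-1)^{j\ell}\,(\mathbb EH^2)^\ell\qquad\text{for all integers }\ell\ge1.$$

**Lemma 7.3 (One Random Sender).** *Let $\mathcal S$ be a fixed typical family of at most $2k$ sets, with signs $\sigma_e\in\{\pm1\}$. For a random set $f$,*
$$\Pr\Big(\Big|\frac1k\sum_{e\in\mathcal S}\sigma_e\,w(e,f)\Big|>\frac\eta2\Big)\le\pi,\qquad\text{where }\ \pi=O\Big(\frac{\eta^{-2}L^J}{r^{D+1}}+\frac1m\Big).$$

*Proof.* Fix $j$ with $D<j\le J$. Write $y_v=\mathbf 1[v\in f]$ and $\xi_T=\prod_{v\in T}(y_v-p)$. Then
$$\frac1k\sum_{e\in\mathcal S}\sigma_eK_j(e,f)=\sum_{|T|=j}\alpha_T\,\xi_T,\qquad \alpha_T=\frac1k\sum_{e\in\mathcal S,\ e\supseteq T}\sigma_e .$$
Let $N(T)$ be the number of sets in $\mathcal S$ that contain $T$. Split the sum as $S_{\rm sh}+S_{\rm pr}$, where the *shared* part has $N(T)\ge2$ and the *private* part has $N(T)=1$.

Put $c_0=1/(4\sum_i|d_i|)$. It suffices to bound, for each $j$, the probability that either part exceeds $c_0\eta$ in absolute value.

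*Part 1: shared subsets.* For $N\ge2$ we have $N^2\le2N(N-1)$. Hence
$$\sum_{N(T)\ge2}\alpha_T^2\le\frac2{k^2}\sum_{e\ne e'\in\mathcal S}\binom{|e\cap e'|}{j}\le8L^j .$$
The variables $\xi_T$ are orthogonal, and $\mathbb E\xi_T^2\le p^j$. So $\mathbb ES_{\rm sh}^2\le8L^jp^j$. Chebyshev's inequality gives
$$\Pr(|S_{\rm sh}|>c_0\eta)=O\big(\eta^{-2}L^Jr^{-(D+1)}\big).$$

*Part 2: private subsets.* In this part, all sums run over private $T$, for which $\alpha_T^2=k^{-2}$. Let $U$ be a vertex set with $|U|\le j$. Each of the at most $2k$ members of $\mathcal S$ contains at most $(2r)^{j-|U|}$ sets $T\supseteq U$ of size $j$. Since $rp=O(1)$,
$$\sum_{T\supseteq U}\alpha_T^2\,(2p)^{j-|U|}\le\frac2k(4rp)^{j-|U|}=O(1/k). \tag{7.5}$$

Let $y'$ be an independent copy of $y$. By multilinearity,
$$S_{\rm pr}=\mathbb E_{y'}\sum_T\alpha_T\prod_{v\in T}(y_v-y'_v).$$
The differences $y_v-y'_v$ have the law of $\epsilon_v\zeta_v$. Here the $\epsilon_v$ are uniform signs, the $\zeta_v$ are Bernoulli variables of mean at most $2p$, and all are independent. Apply Jensen's inequality, and then Bonami's inequality conditionally on $\zeta$. This gives
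$$\mathbb ES_{\rm pr}^{2\ell}\le(2\ell)^{j\ell}\,\mathbb E\Big(\sum_T\alpha_T^2\prod_{v\in T}\zeta_v\Big)^{\ell}\le(2\ell)^{j\ell}\sum_{T_1,\dots,T_\ell}\ \prod_{i=1}^\ell\alpha_{T_i}^2\,(2p)^{|T_i\setminus(T_1\cup\dots\cup T_{i-1})|}.$$

Sum over $T_\ell$, then over $T_{\ell-1}$, and so on. At each step the union of the earlier sets has at most $j(\ell-1)$ vertices. Its intersection $U$ with $T_i$ therefore has at most $(j\ell)^j$ possible values, and (7.5) applies to each. We obtain
$$\mathbb ES_{\rm pr}^{2\ell}\le(C_1\ell^{2j}/k)^\ell$$
for a constant $C_1$ that does not depend on $\ell$.

Take $\ell=\lceil L\rceil$. By Markov's inequality and the choice of $k$,
$$\Pr(|S_{\rm pr}|>c_0\eta)\le\big(O(L^{-2})\big)^{\ell}\le1/m$$
for large $m$. A union bound over $j$ and the two parts finishes the proof. ∎

**Lemma 7.4 (Diffuseness).** *There is $h=O(B^2L^{2J+5}\,m/R)$ such that the following holds w.h.p. For all $E'\subseteq E$ and $Q'\subseteq Q$ with no index in common, the restriction of $w$ to $Q'\times E'$ is $(k,h,\eta)$-diffuse.*

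*Proof.* Put $h=\lceil6m\pi+3k\log_2(2q+1)\rceil$. By (7.4) and Lemma 7.3, this has the stated order.

*Part 1: sparse sign vectors.* Fix at most $2k$ receiver indices $\mathcal S$ and signs $\sigma$. Condition on the sets in $\mathcal S$, and suppose that they form a typical family. The senders outside $\mathcal S$ are still independent random sets. Each satisfies
$$\Big|\frac1k\sum_{e\in\mathcal S}\sigma_e\,w(e,f)\Big|>\frac\eta2 \tag{7.6}$$
with probability at most $\pi$.

Since $h\ge6m\pi$, the binomial tail bound shows that more than $h$ of them do so with probability at most $2^{-h}$. There are at most $(2q+1)^{2k}$ choices of $(\mathcal S,\sigma)$, and $2^{-h}\le(2q+1)^{-3k}$. So w.h.p. $E\cup Q$ is typical and, for every $(\mathcal S,\sigma)$, at most $h$ senders outside $\mathcal S$ satisfy (7.6). Assume this from now on.

*Part 2: arbitrary vectors.* We use Maurey's sampling argument. Let $b\in\mathbb R^{Q'}$ satisfy $\|b\|_1\le1$ and $\|b\|_\infty\le1/k$. Put each $e\in Q'$ into $\mathcal S$ independently with probability $k|b_e|$. Set $b'_e=\operatorname{sign}(b_e)/k$ on $\mathcal S$, and $b'_e=0$ elsewhere. Then $\mathbb Eb'=b$, and $|\mathcal S|\le2k$ with probability at least $1/2$.

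For $f\in E'$, the quantity $\langle b'-b,w(\cdot,f)\rangle$ is a sum of independent centered terms. Each term is bounded by $W/k$, and the total variance is at most $W^2/k$. By Bernstein's inequality, the sum exceeds $\eta/2$ in absolute value with probability at most
$$2\exp\big(-\Omega(\eta^2k/W^2)\big)=2\exp(-\Omega(L^2)).$$
For large $m$, some outcome therefore has $|\mathcal S|\le2k$ and all these deviations at most $\eta/2$. For that outcome, every $f\in E'$ with $|\langle b,w(\cdot,f)\rangle|>\eta$ satisfies (7.6) and lies outside $\mathcal S$. There are at most $h$ such senders. ∎

**Proof of Theorem 3.2.** We may assume that $\mathcal E_D(\varphi)>\gamma$. Write $\varphi=\sum_jd_jP_j$ in $L^2(Z)$. By (4.1), we can fix $J>D$ such that $\varphi_*=\sum_{j=D+1}^Jd_jP_j$ satisfies
$$V:=\mathbb E\varphi_*(Z)^2=\mathbb E\varphi_*(Z)\varphi(Z)\ge\mathcal E_D(\varphi)-\gamma/2>0 .$$
Use these coefficients in (7.4), set $w=0$ outside $\mathcal P$, and take $C=8J+15$.

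W.h.p. the family $E\cup Q$ is typical, the conclusion of Lemma 7.4 holds, and, by Lemma 7.1,
$$\langle w,A\rangle=(V+o(1))\,mq,\qquad \|w\|_F^2=(V+o(1))\,mq. \tag{7.7}$$
These events do not refer to a network. Assume that they hold, and take any network of gain at most $B$ and size $s\le qR/(B^8L^C)$.

*Part 1: linear weights.* Let $M$ be the path matrix of any weights with $|\theta_{uv}|\le c_{uv}$. The gain bound and the Cauchy–Schwarz inequality give
$$\sum_{\mathcal P}G^2\le B^2mq,\qquad \sum_{\mathcal P}G\le Bmq.$$

For the readout task, apply Lemma 7.2 with $E'=E$ and $Q'=Q$. When $Q=E$, let $Q'$ be a uniformly random subset of $E$ and let $E'$ be its complement. Each pair in $\mathcal P$ lies in $Q'\times E'$ with probability $1/4$, so we may apply Lemma 7.2 to each split and average. In both cases,
$$\frac{|\langle w,M\rangle|}{mq}\le4\eta B+4WkB\Big(\frac1q+\frac{hs}{mq}\Big)^{1/2}.$$
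The quantities on the right satisfy
$$\eta B=\frac1L,\qquad WkB=O(B^3L^{3J+4}),\qquad \frac{hs}{mq}=O(B^{-6}L^{2J+5-C}).$$
Also $B^3/\sqrt q\le m^{-1/8}$. With our choice of $C$, it follows that
$$|\langle w,M\rangle|=O(mq/L), \tag{7.8}$$
uniformly over the network and the weights.

*Part 2: nonlinear gates.* Let $F$ be the function computed by the network, and put $\overline M(e,f)=\mathbb E[F_e(x)\,x_f]$.

Suppose first that all gates are smooth. Then $|\partial_ug_v|\le c_{uv}$. By the chain rule, the Jacobian of $F$ at any point is a path matrix as in Part 1. Gaussian integration by parts shows that $\overline M$ is the expected Jacobian. Hence $\overline M$ satisfies (7.8).

For general gates, convolve each $g_v$ with a smooth probability density supported in a small ball. This preserves the constants $c_{uv}$. As the radius tends to zero, the smoothed gates converge uniformly, and so does the function computed by the finite network. Thus $\overline M$ satisfies (7.8) in general.

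*Part 3: the error.* The features $x_f$ are orthonormal. Bessel's inequality, the Cauchy–Schwarz inequality, (7.7) and (7.8) give
$$\operatorname{err}(F)\ge\frac{\|A-\overline M\|_F^2}{mq}\ge\frac{\langle w,A-\overline M\rangle^2}{mq\,\|w\|_F^2}=V-o(1).$$
This is at least $\mathcal E_D(\varphi)-\gamma$ for large $m$. ∎

**Proof of Corollary 3.3.** Since $D\delta<\alpha$ and $\beta>0$, the lift of order $D$ meets both budgets w.h.p. Property 3.1 gives the upper bound.

The condition on $\beta$ implies $\beta<1/8$. It also implies, for every fixed $C$ and large $m$, that
$$m^\alpha\le\frac{\min\{r^{D+1},m\}}{m^{8\beta}L^C}.$$
Theorem 3.2 with $B=m^\beta$ and arbitrarily small $\gamma$ gives the lower bound. ∎

**Proof of Corollary 3.4.** For the upper bound, use the direct network if $\kappa=1$. Otherwise use the lift of order $d$ with $g=\varphi$, which is exact.

For the lower bound, take $D=d-1$ if $\varphi$ is a polynomial, and $D=\lceil1/\delta\rceil$ if it is not. In both cases $\mathcal E_D(\varphi)>0$ and $\min\{r^{D+1},m\}=m^\kappa$. Apply Theorem 3.2 with $\gamma=\varepsilon=\mathcal E_D(\varphi)/3$. ∎

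**Proof of Remark 3.5.** Choose a step function $\iota:\mathbb R\to\{0,\dots,N-1\}$ and reals $u_0,\dots,u_{N-1}$ that quantize the features finely enough. Precisely, with $\hat x_f=u_{\iota(x_f)}$, the map $x\mapsto A\hat x$ should have error at most $\gamma/2$. Let $\rho$ be a Lipschitz function that agrees with $\iota$ outside a set of Gaussian measure $\tau$.

Number the senders $0,\dots,m-1$, and use one hidden node
$$z=\sum_fN^f\rho(x_f).$$
Except with probability at most $m\tau$, the value $z$ is an integer whose base-$N$ digits determine $\hat x$. Output $e$ applies a bounded, piecewise linear function to $z$ that takes the value $(A\hat x)_e$ at each such integer. These output functions do not depend on $\tau$, so the error is at most $\gamma$ once $\tau$ is small. The network has $m+q$ wires. ∎
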